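\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\umax}{u_{\max}}
\newcommand{\vin}{v_{|1\rangle}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Jac}{Jac}

\title{A short proof of the confidence region\\
for open qubit identification with bounded pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
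Aloui, Beschastnyi and Sacchelli estimate the four parameters of a qubit with
relaxation and dephasing by inverting four probabilities computed for infinitely
strong pulses. Their main theorem assumes that the parameters lie in a known box
and that the durations are short enough to exclude aliasing. It states that the
estimator is asymptotically unbiased as the sample size $n$ and the pulse
amplitude $\umax$ grow, and that a first-order confidence region is the sum of a
statistical ellipsoid and a box accounting for the pulses. We give a short
self-contained proof in which the finite-pulse map is neither inverted nor
differentiated. It consists of a speed bound in the rotating frame, Taylor's
formula for the ideal inverse, and the central limit theorem. When the ideal
inverse is extended by a smooth cutoff, the same argument gives a remainder
$O(1/n+1/\umax^2)$ and asymptotic coverage that is uniform in the parameters.
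\end{abstract}

\section{Introduction}

A qubit can be controlled only as accurately as its frequency, its coupling to
the drive and its decoherence rates are known. These quantities are inferred from
finitely many binary outcomes, usually through formulas that treat pulses as
instantaneous. A calibration therefore carries a sampling error and a modeling
error, and its error bars should cover both.

Many identification methods exist for two-level systems. One can fit the Fourier
spectrum of a measured oscillation~\cite{Cole}, or use Bayesian and likelihood
methods~\cite{SchirmerLangbein}. Closed-form estimators based on a few
measurement settings are used for fast calibration~\cite{Marciniak}. Aloui,
Beschastnyi and Sacchelli~\cite{ABS} recover all four parameters in closed form
from four experiments. Their main result~\cite[Theorem~2.7]{ABS} is a confidence
region that accounts for both errors. We know of no proof other than theirs. It
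shows that the ideal map $F_0$ from parameters to probabilities is a
diffeomorphism. It compares $F_0$ with the finite-pulse map $F_\eps$,
$\eps=1/\umax$, by differentiating a matrix exponential and bounding a five-term
expansion. It then inverts $F_\eps$ by perturbing the Jacobian, differentiates
$F_\eps^{-1}$ in $\eps$, and applies the Delta method.

This note simplifies the proof in two ways. First, we remove the whole analysis
of $F_\eps^{-1}$, which requires control of the derivatives of
$(F_\eps-F_0)/\eps$ in the parameters. The true parameter and its estimate are
two values of one explicit map $\Psi$, a left inverse of $F_0$ that does not
depend on $\eps$. Taylor's formula for $\Psi$ gives the box when it is centered
at the ideal probabilities, the bias when it is centered at the actual
probabilities, and the ellipsoid when it is centered at the observed frequencies.
No Jacobian determinant is computed, and all we need to know about $F_\eps$ is
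its distance to $F_0$.

Second, we bound this distance without differentiating in $\eps$. In the frame
that rotates with the control, the state moves at a speed bounded independently
of the amplitude, and a pulse lasts a time of order $\eps$. The resulting
constants are no larger than those proved in~\cite{ABS}; see
Remark~\ref{R:box}, which also points out two misprints there.

The protocol, the inversion formulas and the theorem are due to~\cite{ABS}, and
our tools are classical. The speed bound is the usual interaction-picture
estimate; see~\cite[(2.7) and (2.12)]{Burgarth} for its unitary form. The Taylor
expansion is the one behind the Delta method~\cite[Chapter~3]{vdV}. Enlarging a
confidence set by the worst linearized bias is standard for misspecified moment
models~\cite{ArmstrongKolesar}. Our contribution is the shorter route to the
theorem.

Section~\ref{S:setting} recalls the model and the protocol and states the
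theorem. Section~\ref{S:ideal} constructs $\Psi$. Section~\ref{S:bound} bounds
the pulse error and completes the proof.

\section{Setting}\label{S:setting}

\subsection{Bloch dynamics}

The unknown is $\theta=(\gamma_1,\kappa,\gamma_2,\omega)\in(0,\infty)^4$, made of
the relaxation rate, the control coupling, the dephasing rate and the frequency.
Put $\Gamma=\gamma_1/2+2\gamma_2$. Under a control $u\in[-\umax,\umax]$, the
Bloch vector $v=(x,y,z)$ obeys
\begin{equation}\label{E:dynamics}
\dot v=A_0v+b+\kappa u\,\Omega_xv,
\end{equation}
where
\[
A_0=\begin{pmatrix}-\Gamma&-\omega&0\\ \omega&-\Gamma&0\\0&0&-\gamma_1\end{pmatrix},
\qquad
b=\begin{pmatrix}0\\0\\ \gamma_1\end{pmatrix},
\qquad
\Omega_x=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix}.
\]
We use the Euclidean norm and its operator norm, and write
\[
\lambda=\min(\gamma_1,\Gamma),\qquad
\mu=\|A_0\|=\max\big(\gamma_1,\sqrt{\Gamma^2+\omega^2}\big).
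\]
For any control,
$\frac{\diff}{\diff t}|v|^2=-2\Gamma(x^2+y^2)+2\gamma_1z(1-z)$, that is,
\begin{equation}\label{E:ball}
\frac{\diff}{\diff t}\Big[e^{\gamma_1t}\big(1-|v|^2\big)\Big]
=e^{\gamma_1t}\Big[\gamma_1(1-z)^2+4\gamma_2(x^2+y^2)\Big]\geq0.
\end{equation}
In particular, a trajectory that starts in the closed unit ball stays there.

\subsection{Measurement protocol}

Each experiment starts from the excited state $\vin=(0,0,-1)$. It ends with a
binary measurement which, in the state $v$, returns $1$ with probability
\[
h(v)=\frac{1-z}{2}=\frac{1+\langle\vin,v\rangle}{2}.
\]
Fix durations $t_1,\tau_2,t_3>0$ and let $\eps=1/\umax$. The relaxation $R_t$ is
the flow of~\eqref{E:dynamics} with $u=0$ over a time $t$. The pulse $P^\pm_\eps$
is the flow with $u=\pm1/\eps$ over the time $\eps\tau_2$, and the ideal pulse is
the rotation $P_0^\pm=e^{\pm\kappa\tau_2\Omega_x}$. For $\eps\geq0$, the four
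experiments of~\cite{ABS} have success probabilities
\[
F_\eps(\theta)=\big(F_\eps^j(\theta)\big)_{1\leq j\leq4}=
\begin{pmatrix}
h(R_{t_1}(\vin))\\
h(P_\eps^+(\vin))\\
h(P_\eps^-\circ R_{t_3}\circ P_\eps^+(\vin))\\
h(P_\eps^-\circ R_{2t_3}\circ P_\eps^+(\vin))
\end{pmatrix}.
\]
Each experiment is run $n$ times, and all runs are independent. The vector
$\hat p$ of observed frequencies thus has independent coordinates, and
$n\hat p_j$ is binomial with parameters $n$ and $F_\eps^j(\theta)$.

\begin{assumption}\label{A:box}
The parameter $\theta$ belongs to a known box
\[
\Theta=(\underline\gamma_1,\overline\gamma_1)\times(\underline\kappa,\overline\kappa)
\times(\underline\gamma_2,\overline\gamma_2)\times(\underline\omega,\overline\omega)
\]
whose closure is compact in $(0,\infty)^4$. The durations satisfy
$\overline\kappa\tau_2<\pi$ and $\overline\omega t_3<\pi$.
\end{assumption}

This covers the durations used for the theorem in~\cite{ABS}, where
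$\tau_2=(1-\beta)\pi/\overline\kappa$ with $\beta\in(0,1)$ and
$t_3=\pi/(\underline\omega+\overline\omega)$.

\subsection{Estimator and confidence region}

The estimator of~\cite{ABS} is $F_0^{-1}(\hat p)$. With positive probability this
is undefined, for instance when $\hat p_1=0$, so it must be extended before one
can speak of its mean. Lemma~\ref{L:inverse} provides a smooth compactly
supported map $\Psi:\R^4\to\R^4$ with $\Psi\circ F_0=\id$ on $\bar\Theta$. By the
chain rule, $\Jac F_0(\theta)$ is invertible for $\theta\in\Theta$, and
\begin{equation}\label{E:J}
J(\theta):=\big(\Jac F_0(\theta)\big)^{-1}=\Jac\Psi(F_0(\theta)).
\end{equation}
Hence $F_0(\Theta)$ is open, and $\Psi=F_0^{-1}$ on it. We set
\[
\hat\theta=\Psi(\hat p).
\]
Other extensions are covered by Remark~\ref{R:extension}.

Fix $\alpha\in(0,1)$, and let $\chi^2_{4,1-\alpha}$ be the quantile of order
$1-\alpha$ of the $\chi^2_4$ law. The statistical error is described by
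\[
\hat D=\diag\big(\hat p_j(1-\hat p_j)\big),\qquad
\hat S=\Jac\Psi(\hat p)\,\hat D^{1/2},\qquad
\hat{\mathcal E}_\alpha=\big\{\hat S\xi\;:\;|\xi|^2\leq\chi^2_{4,1-\alpha}\big\}.
\]
When the plug-in covariance $\hat\Sigma=\hat S\hat S^\top$ is invertible, as it
is for $\hat p\in F_0(\Theta)$, this is the ellipsoid
$\{\eta:\eta^\top\hat\Sigma^{-1}\eta\leq\chi^2_{4,1-\alpha}\}$ of~\cite{ABS}.
The modeling error is described by
\[
C(\theta)=\frac{\tau_2}{2}(\mu+\gamma_1),\qquad
c(\theta)=C(\theta)\,\big(0,\;1,\;1+e^{-\lambda t_3},\;1+e^{-2\lambda t_3}\big),
\]
and by the box
\begin{equation}\label{E:Delta}
\Delta=\prod_{i=1}^4[-\Delta_i,\Delta_i],\qquad
\Delta_i=\sup_{\theta\in\Theta}\sum_{j=1}^4|J_{ij}(\theta)|\,c_j(\theta).
\end{equation}
The suprema are finite because $\Jac\Psi$ and $c$ are bounded. We can now
state~\cite[Theorem~2.7]{ABS}, with its remainder $o(1/\sqrt n+1/\umax)$ made
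quantitative.

\begin{theorem}\label{T:main}
Under Assumption~\ref{A:box}, there is a constant $K$, depending only on
$\Theta$, the durations, $\Psi$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] The estimator is asymptotically unbiased: for all $\theta\in\Theta$
and $n,\umax\geq1$,
\[
\big|\E_\theta[\hat\theta]-\theta\big|\leq K\Big(\frac1n+\frac1{\umax}\Big).
\]
\item[(ii)] The region
\[
\mathrm{CR}_{1-\alpha}=\hat\theta+\frac1{\sqrt n}\hat{\mathcal E}_\alpha
+\frac1{\umax}\Delta+\bar B\Big(0,\frac Kn+\frac K{\umax^2}\Big)
\]
has asymptotic confidence level at least $1-\alpha$:
\[
\liminf_{n,\umax\to\infty}\;\inf_{\theta\in\Theta}\;
\Prob_\theta\big(\theta\in\mathrm{CR}_{1-\alpha}\big)\geq1-\alpha.
\]
No relation between $n$ and $\umax$ is required.
\end{enumerate}
\end{theorem}

\section{Inversion in the ideal pulse regime}\label{S:ideal}

In this section $\theta\in\bar\Theta$. By~\eqref{E:dynamics}, relaxation acts as
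\begin{equation}\label{E:free}
R_t:\qquad x+iy\mapsto e^{(-\Gamma+i\omega)t}(x+iy),\qquad
1-z\mapsto e^{-\gamma_1t}(1-z).
\end{equation}
We use this to compute $p=F_0(\theta)$ and to derive the inversion formulas
of~\cite[Section~3]{ABS} in complex notation.

\subsection{Longitudinal parameters}

Let $a=\kappa\tau_2\in(0,\pi)$ and $w=P_0^+\vin=(0,\sin a,-\cos a)$. Then
\begin{equation}\label{E:p12}
p_1=e^{-\gamma_1t_1},\qquad p_2=h(w)=\frac{1+\cos a}{2}.
\end{equation}
Both numbers lie in $(0,1)$, and they determine $\gamma_1$ and $\kappa$.

\subsection{Transverse parameters}

Since $P_0^-$ is the transpose of $P_0^+$, the probabilities $p_3$ and $p_4$ are
the values at $t=t_3$ and $t=2t_3$ of
\begin{equation}\label{E:p34}
\begin{aligned}
\frac{1+\langle w,R_t(w)\rangle}{2}
&=\frac{1-\cos a+\cos a\,(1+\cos a)\,e^{-\gamma_1t}
+\sin^2a\;e^{-\Gamma t}\cos\omega t}{2}\\
&=1-p_2+p_2(2p_2-1)\,e^{-\gamma_1t}+2p_2(1-p_2)\,e^{-\Gamma t}\cos\omega t.
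\end{aligned}
\end{equation}
Formulas~\eqref{E:p12} and~\eqref{E:p34} show in particular that $F_0$ is smooth.

\begin{lemma}\label{L:inverse}
Under Assumption~\ref{A:box}, $F_0(\bar\Theta)\subset(0,1)^4$, and there is a
smooth compactly supported map $\Psi:\R^4\to\R^4$ such that $\Psi\circ F_0=\id$
on $\bar\Theta$.
\end{lemma}

\begin{proof}
The unit vector $w$ has $z\neq1$, so~\eqref{E:ball} gives $|R_t(w)|<1$ for
$t>0$. The left side of~\eqref{E:p34} then shows that $p_3,p_4\in(0,1)$.

For arbitrary $p\in(0,1)^4$ and $k=1,2$, put
\[
q_k=\frac{p_{k+2}-1+p_2-p_2(2p_2-1)\,p_1^{kt_3/t_1}}{2p_2(1-p_2)}.
\]
On the open set $U=\{p\in(0,1)^4:q_1^2>q_2\}$, the number
$\zeta=q_1+i\sqrt{q_1^2-q_2}$ lies in the upper half-plane. With
$\arg\zeta\in(0,\pi)$, we obtain a smooth map on $U$,
\[
\Psi_0(p)=\left(-\frac{\log p_1}{t_1},\;\frac{\arccos(2p_2-1)}{\tau_2},\;
\frac{\log p_1}{4t_1}-\frac{\log|\zeta|}{2t_3},\;\frac{\arg\zeta}{t_3}\right).
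\]
If $p=F_0(\theta)$, then $q_k=e^{-k\Gamma t_3}\cos k\omega t_3$
by~\eqref{E:p34}, so $q_1^2-q_2=(e^{-\Gamma t_3}\sin\omega t_3)^2$. As
$\omega t_3\in(0,\pi)$, this gives $p\in U$ and
$\zeta=e^{(-\Gamma+i\omega)t_3}$. Together with~\eqref{E:p12} and
$\gamma_2=\Gamma/2-\gamma_1/4$, it follows that $\Psi_0(p)=\theta$. To obtain
$\Psi$, multiply $\Psi_0$ by a smooth function that has compact support in $U$
and equals $1$ near the compact set $F_0(\bar\Theta)$.
\end{proof}

\section{Finite-amplitude pulses: error bound and coverage}\label{S:bound}

The next estimate is the only information about finite pulses that we use.

\begin{proposition}\label{P:pulse}
For all $\theta\in(0,\infty)^4$, $\eps>0$ and $1\leq j\leq4$,
\[
|F_\eps^j(\theta)-F_0^j(\theta)|\leq\eps\,c_j(\theta).
\]
\end{proposition}

\begin{proof}
Let $v(t)$ solve~\eqref{E:dynamics} with $u=\pm1/\eps$ and $|v(0)|\leq1$. It
stays in the unit ball, so $\tilde v(t)=e^{-\kappa ut\Omega_x}v(t)$ has speed
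$|A_0v(t)+b|\leq\mu+\gamma_1$. Since $P_0^\pm$ is an isometry,
\begin{equation}\label{E:onepulse}
|P_\eps^\pm(v(0))-P_0^\pm(v(0))|=|\tilde v(\eps\tau_2)-\tilde v(0)|
\leq\eps\tau_2(\mu+\gamma_1)=2\eps C(\theta).
\end{equation}
Now let $v_\eps=R_t\circ P_\eps^+(\vin)$ for $\eps\geq0$. By~\eqref{E:free},
$R_t$ is $e^{-\lambda t}$-Lipschitz. Using~\eqref{E:onepulse} once for each
pulse,
\[
|P_\eps^-(v_\eps)-P_0^-(v_0)|
\leq|P_\eps^-(v_\eps)-P_0^-(v_\eps)|+|v_\eps-v_0|
\leq2\eps C(\theta)\big(1+e^{-\lambda t}\big).
\]
As $h$ is $\frac12$-Lipschitz, this proves the cases $j=2,3,4$. The first
experiment contains no pulse.
\end{proof}

We shall use the central limit theorem in the following form, a special case of
Lindeberg's theorem~\cite[Theorem~27.2]{Billingsley}. If $S_k$ is binomial with
parameters $n_k\to\infty$ and $r_k\to r\in(0,1)$, then
$(S_k-n_kr_k)/\sqrt{n_k}$ converges in law to $\mathcal N(0,r(1-r))$.

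\begin{proof}[Proof of Theorem~\ref{T:main}]
Write $p^0=F_0(\theta)$ and $p=F_\eps(\theta)$, so that $\theta=\Psi(p^0)$,
$\E_\theta[\hat p]=p$ and $\E_\theta|\hat p-p|^2\leq1/n$. The constants in
$O(\cdot)$ depend only on $\Theta$, the durations, $\Psi$ and $\alpha$. Since
$\Psi$ has bounded second derivatives,
\begin{equation}\label{E:taylor}
\Psi(s)-\Psi(r)=\Jac\Psi(r)\,(s-r)+O(|s-r|^2)\qquad\text{for all }r,s\in\R^4.
\end{equation}

\emph{The box.} Take $(r,s)=(p^0,p)$. By~\eqref{E:J}, \eqref{E:Delta} and
Proposition~\ref{P:pulse},
\begin{equation}\label{E:model}
\theta-\Psi(p)=J(\theta)(p^0-p)+O(\eps^2)\;\in\;\eps\Delta+O(\eps^2).
\end{equation}

\emph{The bias.} Take $(r,s)=(p,\hat p)$ and average. The linear term has mean
zero, so $\E_\theta[\hat\theta]-\Psi(p)=O(1/n)$. With~\eqref{E:model}, this
proves~(i).

\emph{The ellipsoid.} Let $\xi=\sqrt n\,\hat D^{-1/2}(p-\hat p)$ if
$\hat p\in(0,1)^4$, and $\xi=0$ otherwise. Consider the event
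\[
\mathcal A=\big\{\hat p\in(0,1)^4,\ |\xi|^2\leq\chi^2_{4,1-\alpha}\big\}.
\]
On $\mathcal A$ we have $p-\hat p=\hat D^{1/2}\xi/\sqrt n=O(1/\sqrt n)$. Taking
$(r,s)=(\hat p,p)$ gives
\begin{equation}\label{E:stat}
\Psi(p)-\hat\theta=\frac1{\sqrt n}\hat S\xi+O\Big(\frac1n\Big)
\;\in\;\frac1{\sqrt n}\hat{\mathcal E}_\alpha+O\Big(\frac1n\Big).
\end{equation}
Adding~\eqref{E:model} and~\eqref{E:stat} shows that, for a suitable $K$, the
event $\mathcal A$ implies $\theta\in\mathrm{CR}_{1-\alpha}$.

It remains to see that $\Prob_\theta(\mathcal A)\to1-\alpha$ uniformly in
$\theta$. By compactness, it suffices to consider sequences along which
$n\to\infty$, $\eps\to0$ and $\theta\to\theta_*\in\bar\Theta$. Then
$p\to F_0(\theta_*)\in(0,1)^4$ by Proposition~\ref{P:pulse} and
Lemma~\ref{L:inverse}, and $\hat p$ has the same limit in probability. The four
coordinates are independent, so the central limit theorem and Slutsky's lemma
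show that $\xi$ converges in law to $\mathcal N(0,\id)$. Hence
$\Prob_\theta(\mathcal A)\to1-\alpha$, which proves~(ii).
\end{proof}

The two remarks below compare our statement with the wording of~\cite{ABS}.

\begin{remark}[Other extensions]\label{R:extension}
Fix $\theta\in\Theta$. The set $F_0(\Theta)$ is a neighborhood of $p^0$, and
$\E_\theta|\hat p-p^0|^2=O(1/n+\eps^2)$, so
$\Prob_\theta(\hat p\notin F_0(\Theta))\to0$. The asymptotic coverage at $\theta$
is therefore the same however $\hat\theta$ and $\hat{\mathcal E}_\alpha$ are
defined for $\hat p\notin F_0(\Theta)$. Likewise,
$\E_\theta[\hat\theta]\to\theta$ for every bounded extension of $F_0^{-1}$.
\end{remark}

\begin{remark}[Other boxes]\label{R:box}
In~\cite[Section~2.3]{ABS}, $\Delta$ is introduced as a box for which
$\theta-F_0^{-1}(p)\in\eps\Delta+o(\eps)$ when $p=F_\eps(\theta)$. The box enters
our proof only through~\eqref{E:model}. So the coverage statement holds at each
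$\theta$ for every such box, with remainder $O(1/n)+o(\eps)$.

The explicit box of~\cite[Section~4]{ABS} is~\eqref{E:Delta} with $c_3,c_4$
replaced by constants $C'(\theta,t_3)$, $C'(\theta,2t_3)$. The value established
in the proof of~\cite[Proposition~4.1]{ABS} is
\[
C'(\theta,t)=C(\theta)\big(1+e^{-\lambda t}\big)
+\frac{\tau_2\mu}{2}\big(e^{-\lambda t}-e^{-\gamma_1t}\big).
\]
Since $\lambda\leq\gamma_1$, that box contains ours, and Theorem~\ref{T:main}
holds for it as well.\footnote{The formulas displayed before that proposition
differ from its proof by two misprints, and we follow the proof. The displayed
$\mu$ has $\gamma_2$ where $\|A_0\|$ has $2\gamma_2$, and the displayed $C'$
omits the term $\frac{\tau_2}{2}\gamma_1e^{-\lambda t}$. The proposition needs
this term. As $\kappa\to0$ the state stays on the $z$-axis, and
$|\partial_\eps F^3_\eps|$ at $\eps=0$ tends to
$2\gamma_1\tau_2e^{-\gamma_1t_3}$. The displayed $C'(\theta,t_3)$ is close to
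$\frac32\gamma_1\tau_2$ when $\mu=\gamma_1$ and $\gamma_1t_3$ is small.}
\end{remark}

\section{Conclusion}

Under Assumption~\ref{A:box}, the confidence region of~\cite{ABS} rests on two
facts about the qubit. The ideal probabilities lie in $(0,1)$ and determine the
parameters smoothly, and each pulse displaces the state from its ideal position
by at most $\eps\tau_2(\mu+\gamma_1)$. Neither invertibility nor regularity of
$F_\eps$ plays a role. The argument therefore applies to any other systematic
error that keeps the runs of each experiment identically distributed, keeps all
runs independent, and obeys a bound like that of Proposition~\ref{P:pulse}.

\end{document}
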